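# A Sharp Threshold for Isolation and Tractability in Interference-Coupled RAN Slicing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radio access network (RAN) slicing promises each tenant a service that other tenants cannot disturb. However, slices in different cells reuse the same spectrum, so interference couples their queues. In this paper, we determine exactly which infrastructures guarantee throughput isolation for all slicing configurations. We use a Markovian flow model with finite buffers, in which rates add over resource blocks, every two cells interfere, and each slice picks its channels without observing the others. The answer is given by one number $\rho$, computed from the link rates alone. It satisfies $\rho\le1$ exactly when some weighted sum rate never drops as more cells transmit. If $\rho\le1$, an extra bit offered by one tenant costs all the others together at most $\rho$ bits, in weighted units, and this constant is optimal. If $\rho>1$, the cost per bit is unbounded over configurations, even with one channel per slice. The same threshold governs performance analysis. For fixed rational link rates, parameters written in unary, and fixed or uniformly random channel orders, stationary throughput and delay can be approximated in randomized polynomial time if $\rho\le1$. If $\rho>1$, approximating them under fixed channel orders is PSPACE-hard.

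## I. Introduction

Mobile networks now carry services with very different requirements on one infrastructure. With network slicing, an infrastructure provider (InP) leases parts of its resources to tenants, and each tenant manages its own part. This arrangement depends on isolation: more traffic in one slice should do only limited harm to the others.

In the RAN, disjoint physical resource blocks (PRBs) separate the slices of one cell, but neighboring cells reuse those PRBs. A busy slice slows its neighbors. They then transmit for longer and slow their own neighbors in turn. Two questions follow. When is this cascade bounded, however the spectrum is sliced and loaded? And when can the resulting steady state be computed? We show that the two questions have the same answer.

### A. Related Works

Our starting point is the work of Hashemian and Ashtiani [1]. They model arbitrarily overlapping slices as finite multi-server queues with state-dependent rates, approximate the steady state iteratively, and measure isolation by the response of key performance indicators (KPIs) to the traffic of other tenants. They also propose an interference-aware channel allocation. Accuracy and isolation are evaluated numerically for three cells. Other works pursue isolation through PRB assignment [2] or coordinated interference management [3].

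Cells were studied as coupled queues in [4]. The case of two coupled processors already leads to a Riemann–Hilbert problem [5], and stability for more queues was characterized by stochastic comparison in [6]. Load-coupling models [7] replace the queues by a deterministic fixed point, and spectral conditions for static rate regions appear in [8]. For loss networks, the traffic displaced by one extra call is the implied cost of [9], and multiple stable regimes can occur [10]. These works do not give an isolation criterion that holds across slicing configurations.

On the computational side, blocking probabilities of loss networks are hard to approximate unless RP = NP [11]. PSPACE-hardness is known for convergence questions about general Markov chains [12] and for majority automata with a prescribed update schedule [13]. For the hard-core model, a phase transition coincides with a computational one [14], [15]. We prove a result of that type for queueing networks that are in general not reversible. Our proofs use the monotone coupling of [6], the variance argument of [16], and the standard two-rail encoding of Boolean variables.

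### B. Contributions

We attach a *coupling index* $\rho$ to the link rates of an infrastructure. In the model of Section II, where slices choose channels without observing each other, our contributions are the following.

- For $\rho\le1$, we bound the weighted throughput lost by other slices by $\rho$ times the weighted extra traffic. The constant is optimal and independent of loads, buffers and the number of slices.
- For $\rho>1$, we show that no finite constant exists, even for single-channel slices. With fixed channel orders, exponentially little extra traffic can destroy a constant fraction of the network throughput.
- For $\rho\le1$, we prove a polynomial mixing bound. For fixed rational link rates and unary parameters, it gives a polynomial-time approximation scheme under fixed or uniformly random channel orders.
- For *every* rational rate table with $\rho>1$, we prove that the same task is PSPACE-hard under fixed channel orders. This includes tables with only two cells.

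The positive results have short proofs once $\rho$ is identified. Most of the work goes into showing that they fail as soon as $\rho$ exceeds one. To our knowledge, neither dichotomy was known.

Section II presents the system model, and Section III introduces the coupling index. Section IV treats isolation, and Section V treats the computation of KPIs. Section VI evaluates the threshold for Shannon rates, and Section VII concludes.

## II. System Model

### A. Cellular Network

Consider cells $\mathcal B=\{1,\dots,B\}$ with $B\ge2$. When exactly the cells in $\Delta\subseteq\mathcal B$ transmit on a PRB, cell $b\in\Delta$ obtains rate $r_b(\Delta)>0$ on it. We call $r$ the *rate table*, choose units so that $r\le1$, and write $r_{\min}$ for its smallest entry. We assume throughout:

- **(A1)** $r_b(\Delta')\le r_b(\Delta)$ whenever $b\in\Delta\subseteq\Delta'$.
- **(A2)** $r_i(\{i,j\})<r_i(\{i\})$ for all $i\ne j$.

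The main example is the location-averaged Shannon rate of [1], [4]:
$$
\frac1{r_b(\Delta)}=\int\frac{\sigma_b(\mathrm dl)}{\eta_1\log_2\Big(1+\eta_2\dfrac{P^{\rm BS}h_b(l)}{N_0+P^{\rm BS}\sum_{j\in\Delta\setminus b}h_j(l)}\Big)} .\tag{1}
$$
Here $\sigma_b$ is the user distribution in cell $b$, the $h_j>0$ are path gains, $P^{\rm BS}$ and $N_0$ are the transmit and noise powers, and $\eta_1,\eta_2>0$ are constants.

### B. Slicing Configuration

A configuration has a finite set of slices. Slice $s$ lies in cell $b(s)$ and has $Q_s$ channels, each consisting of equally many PRBs. Channels within one cell are disjoint, while channels in different cells may overlap arbitrarily. Flows arrive at $s$ as a Poisson process of rate $\lambda_s>0$ and have exponential sizes with mean $\Omega_s$. The slice holds at most $K_s\ge Q_s$ flows and blocks further arrivals.

Each slice has a *ranking*, which is a random ordering of its channels. Rankings are independent across slices, and their laws do not depend on the network state. A slice holding $n_s$ flows uses its first $\min(n_s,Q_s)$ channels. A uniform ranking gives random allocation, and a fixed ranking gives a preference list. In state $\mathbf n=(n_s)$, slice $s$ transmits at rate
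$$
R_s(\mathbf n)=\mathrm E\sum_{f\text{ used by }s}r_{b(s)}(\Delta_f),\tag{2}
$$
where $\Delta_f$ is the set of cells using PRB $f$ and the expectation is over the rankings. The network is the Markov chain in which $n_s$ increases at rate $\lambda_s\mathbb 1\{n_s<K_s\}$ and decreases at rate $R_s(\mathbf n)/\Omega_s$. It is finite and irreducible, with stationary distribution $\pi$.

This is the queueing network of [1] with three modeling choices. All slices of a cell have the same user distribution. Rates are computed per PRB and added. Random rankings are averaged arithmetically, as under fast channel hopping, whereas [1] uses a harmonic mean.

### C. Isolation Among Slices

The blocking probability, throughput and mean delay of slice $s$ are
$$
P^B_s=\pi(n_s=K_s),\qquad T_s=\lambda_s\Omega_s(1-P_s^B)=\mathrm E_\pi R_s,\qquad D_s=\frac{\Omega_s\,\mathrm E_\pi n_s}{T_s}.\tag{3}
$$
We say that a rate table *supports isolation* if there is a constant $H$ with the following property. In every configuration, raising the offered traffic $\lambda_s\Omega_s$ of one slice by any $\delta>0$, through its arrival rate, lowers the total throughput of the other slices by at most $H\delta$.

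## III. Queueing Theoretic Analysis

### A. The Coupling Index

A *move* is a pair $(j,\Delta)$ with $j\in\Delta$. It describes cell $j$ starting to transmit on a PRB already used by $\Delta\setminus j$. Cell $j$ gains $r_j(\Delta)$, and each $i\in\Delta\setminus j$ loses
$$
c_i(j,\Delta)=r_i(\Delta\setminus j)-r_i(\Delta)\ge0 .
$$
Put $c_i(j,\Delta)=0$ for all other $i$. The coupling index is
$$
\rho=\min_{w\in(0,\infty)^B}\ \max_{(j,\Delta)}\ \frac{\sum_iw_i\,c_i(j,\Delta)}{w_j\,r_j(\Delta)} .\tag{4}
$$
By (A2), $\rho>0$ and the maximum diverges at the boundary of the simplex, so the minimum is attained. We fix a minimizer $w$ and write $w_s=w_{b(s)}$.

Thus $\rho\le1$ if and only if $\sum_{b\in\Delta}w_br_b(\Delta)$ is nondecreasing in $\Delta$ for some positive weights. This is a linear feasibility problem that involves neither slices nor traffic.

**Lemma 1.** *Add one flow to slice $s$, and let $\partial R_{s'}$ be the resulting change in $R_{s'}$. For $s'\ne s$ we have $\partial R_{s'}\le0$, with equality if $s$ and $s'$ share no PRB. Moreover,*
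$$
\sum_{s'\ne s}w_{s'}|\partial R_{s'}|\le\rho\,w_s\,\partial R_s .
$$

*Proof.* Condition on the rankings. The new flow activates at most one channel. Each PRB of that channel undergoes a move, and no other PRB changes. Sum the inequality given by (4) over these PRBs and take expectations. ∎

### B. Comparison of Two Networks

**Lemma 2.** *For any $\rho$, if $\lambda\le\lambda'$ coordinatewise, then $\pi$ is stochastically dominated by $\pi'$, and $T_s'-T_s\le(\lambda_s'-\lambda_s)\Omega_s$ for all $s$.*

*Proof.* We couple copies $X\le Y$ with rates $\lambda$ and $\lambda'$ as in [6, Lemma 1]. Where $X_s<Y_s$, the two coordinates jump independently. Where $X_s=Y_s$, an arrival in $X$ forces one in $Y$, and a departure in $Y$ forces one in $X$. This is possible because then $R_s(Y)\le R_s(X)$ by Lemma 1. The order is preserved, which gives the domination. Hence no blocking probability decreases, and (3) gives the inequality. ∎

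### C. Bundles

Our constructions label each shared PRB with a move $(j,\Delta)$ and give it to one slice in each cell of $\Delta$. The slice in cell $j$ *drives* the PRB, and the others *listen* on it.

**Proposition 1.** *If $\rho>1$, there is a finite list of moves, containing every move at least once, such that the sums over the list*
$$
g_j=\sum_{(j,\Delta)}r_j(\Delta),\qquad C_{ij}=\sum_{(j,\Delta)}c_i(j,\Delta)
$$
*satisfy $\sum_jC_{ij}>g_i$ for every cell $i$.*

*Proof.* Associate with each move the vector $v$ given by $v_j=-r_j(\Delta)$ and $v_i=c_i(j,\Delta)$ for $i\ne j$. For each probability vector $p$, some move has $p\cdot v>0$. This follows from $\rho>1$ if $p$ is positive, and from (A2) otherwise. By the minimax theorem, some convex combination of the vectors $v$ is positive in every coordinate. Perturb its coefficients to positive rationals and clear denominators. ∎

A *bundle* is a set of PRBs labeled by this list, with one driver and one listener per cell. Suppose the listeners are transmitting and all drivers switch on. Then, in every cell, the listener loses more than the driver gains. Note also that $C_{ij}>0$ for $i\ne j$.

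## IV. The Isolation Threshold

The next two theorems show that **a rate table supports isolation if and only if $\rho\le1$.** Distances are taken in the graph that joins two slices when they share a PRB.

**Theorem 1.** *Let $\rho\le1$. In any configuration, let a set $\mathcal A$ of slices raise their arrival rates, and put $\delta=\sum_{s\in\mathcal A}w_s(\lambda_s'-\lambda_s)\Omega_s$. Then, for every integer $k\ge1$,*
$$
\sum_{s:\ \operatorname{dist}(s,\mathcal A)\ge k}w_s\,|T_s-T_s'|\le\rho^k\delta .\tag{5}
$$
*For $k=1$, no choice of positive cell weights gives a smaller constant that is valid for all configurations.*

*Proof.* Let $\phi_s=\rho^{(k-\operatorname{dist}(s,\mathcal A))^+}$. Adjacent slices satisfy $\rho\phi_{s'}\le\phi_s$, so Lemma 1 shows that $\sum_s\phi_sw_sR_s(\mathbf n)$ is nondecreasing in $\mathbf n$. By Lemma 2,
$$
\sum_s\phi_sw_s(T_s'-T_s)\ge0 .
$$
The terms with $s\in\mathcal A$ sum to at most $\rho^k\delta$, and all other terms are nonpositive. Since $\phi_s=1$ at distance at least $k$, we obtain (5).

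For optimality, take any weights and a move $(j,\Delta)$ whose ratio in (4) is at least $\rho$. Use a single PRB with this label, set $K_s=\Omega_s=1$, and let the arrival rates of the listeners tend to infinity. A driver with arrival rate $\epsilon$ is then busy with probability $p=\epsilon/(\epsilon+r_j(\Delta))$, and listener $i$ has throughput $r_i(\Delta\setminus j)-p\,c_i(j,\Delta)$. Raising $\epsilon$ to $2\epsilon$ and letting $\epsilon\to0$ recovers the ratio of the move. ∎

The bound (5) also holds if flows keep their channels, with each arrival taking the first free channel of a fresh ranking and each waiting flow taking a channel just released. To see this, order the states by their sets of busy channels and their numbers of waiting flows. Give common arrivals the same ranking. Let a departure in the upper copy force one from the same channel in the lower copy, if it is busy there. This preserves the order, and the proof above applies.

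**Theorem 2.** *Let $\rho>1$.*

*(a) For every $H$ there is a configuration of single-channel slices in which raising the offered traffic of one slice by some $\delta>0$ lowers the total throughput of the others by more than $H\delta$.*

*(b) There is $c>0$ such that, for every large $N$, some configuration with $O(1)$ slices, $O(N)$ PRBs and fixed rankings has the following property. Raising the offered traffic of one slice by at most $e^{-cN}$ lowers the throughput of another slice by at least $cN$.*

*Proof.* See Appendices A and C. ∎

A single-channel slice has no channel to choose. Part (a) therefore holds under every allocation policy that serves flows whenever a channel is free, including the interference-aware and exhaustive-search policies of [1].

## V. Computing the Network KPIs

For statements about computation, the rate table is fixed and rational. The input lists the PRBs of every channel and specifies each ranking as fixed or uniform. The capacities $K_s$, and the numerators and denominators of $\lambda_s$ and $\Omega_s$, are written in unary. The state space is in general exponential in the input length.

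**Theorem 3.** *Let $\rho\le1$. For a network started empty, the total variation distance to $\pi$ at time $t$ is at most $t_*/t$, where*
$$
t_*=\frac1{\min_s\lambda_s}\left(\frac{\sum_sw_s\Omega_sK_s}{\min_sw_s\Omega_s}\right)^2 .
$$
*Consequently, a randomized algorithm running in time polynomial in the input length and $1/\epsilon$ finds, with probability at least $3/4$, the values $T_s$ and $D_s$ within relative error $\epsilon$ and $P_s^B$ within additive error $\epsilon$.*

*Proof.* Use the coupling of Lemma 2 with $\lambda'=\lambda$, $X(0)=\mathbf 0$ and $Y(0)\sim\pi$. The function $V=\sum_sw_s\Omega_s(Y_s-X_s)$ lies between $0$ and $\bar V=\sum_sw_s\Omega_sK_s$. Arrivals give it nonpositive drift, because $Y$ blocks whenever $X$ does. Departures give it drift $-\sum_sw_s(R_s(Y)-R_s(X))$, which is nonpositive by Lemma 1.

While $X\ne Y$, some $s$ has $X_s<Y_s$, and arrivals to $X_s$ alone occur at rate $\lambda_s$. Hence $(\bar V-V)^2$ has drift at least $\min_s\lambda_s\cdot(\min_sw_s\Omega_s)^2$. By Dynkin's formula, the mean coupling time is at most $t_*$, and Markov's inequality gives the bound.

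The rates (2) are computable in polynomial time, since different cells use a given PRB independently and $B$ is fixed. The total jump rate is polynomial, so simulation gives nearly stationary samples in polynomial time. Sample means then estimate $P_s^B$, $\mathrm E_\pi R_s$ and $\mathrm E_\pi n_s$ to any inverse polynomial accuracy. If $s$ has $F$ PRBs, flow balance gives $\pi(n_s>0)\ge\lambda_s\Omega_s/(\lambda_s\Omega_s+F)$. Both means are at least $r_{\min}\pi(n_s>0)$, so relative accuracy follows. ∎

**Theorem 4.** *Fix any rational rate table with $\rho>1$. There is $\epsilon_0>0$ such that, for configurations with fixed rankings, it is PSPACE-hard to find $T_s$ or $D_s$ within relative error $\epsilon_0$, or $P_s^B$ within additive error $\epsilon_0$.*

*Proof.* See Appendix D. ∎

Thus, unless PSPACE = BPP, no efficient method is accurate for all configurations of such an infrastructure.

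The proof must overcome two obstacles. First, interference acts in both directions, whereas a circuit needs directed wires. We obtain directed wires by overlapping the last-ranked channels of one slice with the first-ranked channels of the next. Second, the network is monotone and has no clock, and its steady state forgets the initial condition. We therefore evaluate each quantifier of a Boolean formula through a race between rare events, with a separate time scale for each quantifier.

## VI. Evaluating the Threshold

**Two cells.** Let $\kappa_b=r_b(\{b\})/r_b(\{1,2\})$. Balancing the two nontrivial moves in (4) gives
$$
\rho=\sqrt{(\kappa_1-1)(\kappa_2-1)} .
$$
Two identical cells therefore support isolation exactly when a collision leaves at least half of the rate. Suppose that all users in (1) have the same signal-to-noise and interference-to-noise ratios. The condition becomes $\big(1+\eta_2\mathrm{SNR}/(1+\mathrm{INR})\big)^2\ge1+\eta_2\mathrm{SNR}$, that is,
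$$
\mathrm{INR}^2\le1+\eta_2\,\mathrm{SNR}.
$$
At high SNR, this is the same scaling that bounds the regime where treating interference as noise is approximately optimal [18].

**Symmetric clusters.** Suppose $r_b(\Delta)=\hat r_{|\Delta|}$, as in the three-cell layout of [1]. The weights achieving a given value in (4) form a convex, permutation-invariant set, so equal weights are optimal. Hence
$$
\rho=\max_{2\le k\le B}(k-1)\frac{\hat r_{k-1}-\hat r_k}{\hat r_k}.
$$
For three cells, the exact condition is $\hat r_1\le2\hat r_2\le3\hat r_3$.

**Transmit power.** Let the gains in (1) be bounded above and away from zero. As $P^{\rm BS}\to0$, rates are of order $P^{\rm BS}$ and losses are of order $(P^{\rm BS})^2$, so $\rho\to0$. As $P^{\rm BS}\to\infty$, the rates $r_i(\{i\})$ diverge while the rates $r_i(\{i,j\})$ stay bounded, so $\rho\to\infty$. Every such layout therefore has both regimes, and an InP can restore isolation by lowering the power.

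## VII. Conclusion

We showed that one linear feasibility test on the link rates decides whether throughput isolation holds for all slicing configurations. The same test separates polynomial-time approximation of the KPIs from PSPACE-hardness.

The negative results are worst-case statements, so a particular configuration may behave well even when $\rho>1$. Theorems 1 and 3 do not cover policies that read the states of other slices, and we have not proved hardness for uniform rankings alone. These two extensions remain open.

## Appendix A: Proof for Theorem 2(a)

Build stages $0,\dots,L$, each with one slice per cell. For $1\le k\le L$, place $M^k$ bundles with drivers in stage $k-1$ and listeners in stage $k$. The integer $M$ will be large and independent of $L$. Each slice has one channel containing all its PRBs, capacity $K$, and $\Omega_s=1$. Let $R_s^*$ be its rate when all slices are busy.

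Set $\lambda_s=R_s^*$ in stages $1,\dots,L-1$ and $\lambda_s=K$ in stage $L$. In stage $0$, set $\lambda_s=R_s^*/2$ *before* the increase and $\lambda_s=R_s^*$ *after* it.

If $\lambda_s\le R_s^*$, flow balance gives $\lambda_s\pi(n_s=n)\ge R_s^*\pi(n_s=n+1)$, and so $P_s^B\le1/(K+1)$. Let $K\to\infty$ along a subsequence on which all throughputs and idle probabilities converge in both scenarios. In the limit, $T_s=\lambda_s$ in all stages below $L$, and stage $L$ is never idle.

Let $z_k\in[0,1]^B$ be the vector of limiting idle probabilities in stage $k$, and put $y_k=M^{k+1}z_k$. Thus $y_L=0$, and we set $y_{-1}=y_{L+1}=0$. Consider the slice $s$ of stage $k$ in cell $i$.

- A PRB $(i,\Delta)$ that it drives contributes $r_i(\Delta)(1-z_{k,i})+O(|z_{k+1}|)$ to $T_s$.
- A PRB $(j,\Delta)$ on which it listens contributes $r_i(\Delta)+c_i(j,\Delta)z_{k-1,j}+O(|z_k|)$.

The error terms cover the event that some listener on the PRB is idle. Summing gives
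$$
T_s-R_s^*=(Cy_{k-1})_i-g_iy_{k,i}+O\Big(\frac{|y_k|+|y_{k+1}|}{M}\Big),\tag{6}
$$
with a constant that depends only on the bundle.

Let $\Lambda=\operatorname{diag}(g)^{-1}C$. The left side of (6) vanishes for $1\le k<L$. For large $M$, downward induction from $y_L=0$ gives $|y_k|\le2\|\Lambda\|\,|y_{k-1}|$ for $1\le k\le L$. Therefore,
$$
y_k=\Lambda y_{k-1}+O(|y_{k-1}|/M),\qquad1\le k<L.\tag{7}
$$

After the increase, the left side of (6) also vanishes for $k=0$. Then $|y_0|=O(|y_0|/M)$, so every $y_k$ is zero. Stage $L$ has throughputs $R_s^*$.

Before the increase, $R_s^*(1-z_{0,i})\le T_s=R_s^*/2$ in stage $0$, so $y_{0,i}\ge M/2$. The matrix $\Lambda$ is nonnegative and irreducible, and its row sums exceed one. It thus has a positive left eigenvector $v$ with eigenvalue $\alpha>1$. For large $M$, (7) gives $v\cdot y_k\ge\alpha'\,v\cdot y_{k-1}$ with $\alpha'=(1+\alpha)/2$.

By (6), the increase costs stage $L$ a total of $\sum_i(Cy_{L-1})_i\ge cM\alpha'^{\,L-1}$, where $c>0$ is independent of $L$. The extra traffic is $M\sum_ig_i/2$. The ratio therefore exceeds $H$ for large $L$ and a large finite $K$. Finally, raise the slices of stage $0$ one at a time. One of these steps has ratio above $H$, and by Lemma 2 no other slice gains throughput in that step. ∎

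## Appendix B: Slices as Logic Gates

Assume $\rho>1$, and let $N$ be a large integer. Constants in $O(\cdot)$ depend only on the rate table. A *link of width $k$* from a slice in cell $j$ to a slice in cell $i\ne j$ consists of $kN$ PRBs labeled $(j,\{i,j\})$.

We generate the network from independent Poisson processes. Each slice has an arrival process and a unit-rate process of points $(t,h)\in[0,\infty)^2$. Such a point causes a departure if $h<R_s(\mathbf n(t-))/\Omega_s$.

### A. Followers

A *follower* in cell $i$ is a slice with one-PRB channels and $\Omega_s=1$. It listens on $I\le ZN$ PRBs and drives $J\le ZN$ PRBs, where $Z\ge1$ is a common bound. It also has $P=\lceil(I+8N)/\bar r\rceil$ private PRBs, where $\bar r=r_i(\{i\})$, and capacity $K_s=I+P+J+2N$. Its ranking puts the listened PRBs first, the private ones next, and the driven ones last. We call it

- *awake* if $n_s\ge I$,
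- *low* if $n_s\le I+P$,
- *high* if $n_s\ge I+P+J$.

Its *pressure* $p$ is the sum of $c_i(j,\Delta)$ over those listened PRBs on which the driver is transmitting. Its *load* $U$ is the sum of $r_i(\Delta)$ over its driven PRBs, except that a PRB with a listener that is not a follower counts as $1$.

**Lemma 3.** *Give each follower thresholds $p^-$ and $p^+$, between zero and its maximal pressure, such that*
$$
p^+-p^-\ge U+6N.\tag{8}
$$
*There are integer arrival rates at most $11ZN$ and an integer $\tau=O(Z)$ for which the following holds, for any initial state and any $t_{\max}\ge1$. Outside a failure event of probability at most*
$$
48ZN\,t_{\max}\,e^{-N/(44Z)}\tag{9}
$$
*per follower, all followers are awake on $[\tau,t_{\max}]$. Moreover, at each $t\in[2\tau,t_{\max}]$, a follower is high if $p\ge p^+$ throughout $[t-\tau,t)$, and low if $p\le p^-$ throughout that interval.*

*Proof.* Let $R_0$ be the sum of $r_i(\Delta\setminus j)$ over the listened PRBs, so that $p^-\le R_0\le I$. Set
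$$
\lambda=\lfloor R_0-p^-+P\bar r-3N\rfloor .
$$
Then $I+5N\le\lambda\le11ZN$. We always have $R_s\le n_s$. When all followers are awake, $R_s$ equals $R_0-p+\bar r\min(n_s-I,P)$ plus a term in $[0,U]$. It follows that:

1. $R_s\le\lambda-N$ if $n_s<I+2N$.
2. $R_s\le\lambda-N$ if all followers are awake and $p\ge p^+$.
3. $R_s\ge\lambda+N$ if all followers are awake, $p\le p^-$ and $n_s>I+P-2N$.

Let $\Pi$ count arrivals, and let $\Pi^\pm$ count the points with $h<\lambda\pm N$. We require, for all $0\le u\le t\le t_{\max}$,
$$
\min\big\{(\Pi-\Pi^-)(u,t],\ (\Pi^+-\Pi)(u,t]\big\}>\tfrac12N(t-u)-N.\tag{10}
$$
Let $X(t)$ be $Nt/2$ minus either of these differences over $(0,t]$, and put $\theta=N/(4\lambda)$. The bounds $e^\theta-1\le\theta+\theta^2$ and $e^{-\theta}-1\le-\theta+\theta^2/2$ give
$$
\log\mathrm Ee^{\theta X(1)}\le-N\theta/2+2\lambda\theta^2=0 .
$$
So, after any stopping time, $X$ ever rises by $N$ with probability at most $e^{-\theta N}\le e^{-N/(44Z)}$. Since $X$ increases between jumps, it suffices to start at time zero or at a jump. A union bound over these times shows that (10) fails with probability at most (9).

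Choose $\tau=O(Z)$ with $N\tau/2-N\ge K_s$ for all followers. Let $a\le K_s$, and suppose that on $[t-\tau,t)$ we have $R_s\le\lambda-N$ whenever $n_s<a$. We claim that $n_s(t)\ge a-2N$. If $n_s(t)<a$, let $u$ be the start of the final stay below $a$ within $[t-\tau,t]$. No arrival is blocked during this stay, so (10) gives
$$
n_s(t)>n_s(u)+N(t-u)/2-N .
$$
The choice of $\tau$ rules out $u=t-\tau$. Hence $n_s(u)=a-1$, and the claim follows. Symmetrically, if $R_s\ge\lambda+N$ whenever $n_s>a$, then $n_s(t)\le a+2N$.

Apply these two facts to items 1, 2 and 3, with $a=I+2N$, $a=K_s$ and $a=I+P-2N$, respectively. ∎

### B. Gates and Latches

A *source* is a slice in cell 1 with $Q_s=K_s=1$ whose channel drives one link to a follower. It is high when busy and low when idle. While its listener is awake, it is a two-state chain, and we set its two rates through $\lambda_s$ and $\Omega_s$.

The inputs of an AND gate *force* high if all are high, and force low if at least one is low. The inputs of an OR gate force high if at least one is high, and force low if all are low.

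**Proposition 2.** *Any circuit of AND and OR gates, possibly with feedback, in which each external input wire has its own source, can be realized by followers satisfying (8), with a delay $d$ as follows. Outside the failure event, the output of a gate is high (low) at $t\in[2d,t_{\max}]$ if its inputs force high (low) at every instant of $[t-d,t)$. The number of slices, $Z$ and $d$ are polynomial in the circuit size and independent of $N$.*

*Proof.* The inputs and output of every gate are slices in cell 1. A gate consists of a head in cell 2, a relay in cell 1, and stages $0,\dots,L$ with one follower per cell. They are connected as follows.

- Each input drives the head by a link of width $k_0$.
- The head drives links to the relay and to the stage-$0$ followers outside cell 2.
- The relay drives a link to the stage-$0$ follower in cell 2.
- Stage $k-1$ drives stage $k$ through $(a+k)N$ bundles.
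- The output is the stage-$L$ follower in cell 1.

Except at the head, let $p^-=0$ and let $p^+$ be the maximal pressure. If the head has $q$ inputs, each with maximal pressure $\sigma$, its thresholds are $((q-1)\sigma,q\sigma)$ for AND and $(0,\sigma)$ for OR.

By Proposition 1, we can fix an integer $a$ with $a(\sum_jC_{ij}-g_i)\ge g_i+6$ for all $i$. Then (8) holds in stages $1,\dots,L-1$. A link of width $k$ adds at most $kN$ to a load and, by (A2), a positive constant times $kN$ to a maximal pressure. We can therefore choose constant widths, working backward from stage $0$ to $k_0$, so that (8) holds in stage $0$, at the relay and at the head.

Finally, the maximal pressure in stage $L$ grows linearly in $L$. Taking $L$ linear in the fan-out gives (8) there as well. A signal crosses at most $L+3$ followers in a gate, so Lemma 3 gives the claim with $d=(\max L+3)\tau$. ∎

A *latch* with inputs $\mathit{set}$ and $\mathit{keep}$ consists of the gates $o=z\vee\mathit{set}$ and $z=o\wedge\mathit{keep}$, with output $z$. Outside the failure event, for $u\ge d$ and $u+3d\le t\le t_{\max}$:

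- **(L1)** If $\mathit{set}$ is high on $[u,u+3d]$ and $\mathit{keep}$ is high on $[u,t]$, then $z$ is high on $[u+2d,t]$.
- **(L2)** If $\mathit{keep}$ is low on $[u,u+3d]$ and $\mathit{set}$ is low on $[u,t]$, then $z$ is low on $[u+2d,t]$.

In each case, both gates have the stated value on $[u+2d,u+3d]$. Proposition 2 then excludes a first later time, up to $t$, at which either gate loses it.

### C. The Probe

The *probe* is a slice in cell 2 with $Q_s=K_s=\lambda_s=1$ and $\Omega_s=N$. Its channel listens on a link of width 1 from a gate output. When it is busy, its departure rate is at most one, and equals $\mu_{\rm high}=r_2(\{1,2\})$ or $\mu_{\rm low}=r_2(\{2\})$ if that output is high or low.

Suppose the output has value $v$ with stationary probability $1-o(1)$. Flow balance gives $1-P_s^B=\mu_vP_s^B+o(1)$, so
$$
P_s^B=\frac1{1+\mu_v}+o(1),\qquad\frac{T_s}N=\frac{\mu_v}{1+\mu_v}+o(1),\qquad D_s=\frac1{\mu_v}+o(1).\tag{11}
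$$
By (A2), $\mu_{\rm high}<\mu_{\rm low}$.

## Appendix C: Proof for Theorem 2(b)

Use one latch, fed by two sources and read by the probe. Then $Z$ and $d$ are constants. Put $\epsilon=e^{-N/(200Z)}$. The keep source has arrival rate $1$ and departure rate $\epsilon^2$. The set source has departure rate $1$, and its arrival rate is raised from $\epsilon^3$ to $\epsilon$. The extra traffic is $O(N\epsilon)$.

Start in stationarity and let $t_{\max}=2u$, with $u=\epsilon^{-5/2}$ before the increase and $u=\epsilon^{-3/2}$ after it. In both cases (9) tends to zero, and the following statements hold with probability $1-o(1)$.

Before the increase, $\epsilon^3u\to0$ and $\epsilon^2u\to\infty$. So $\mathit{set}$ is low throughout $[u,2u]$, and $\mathit{keep}$ is low on some subinterval of length $3d$. By (L2), the output is low at time $2u$.

After the increase, $\epsilon^2u\to0$ and $\epsilon u\to\infty$. So $\mathit{keep}$ is high throughout $[u,2u]$, and $\mathit{set}$ is high on some subinterval of length $3d$. By (L1), the output is high at time $2u$.

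By (11), the probe loses throughput $\Theta(N)$. ∎

## Appendix D: Proof for Theorem 4

Deciding the truth of a quantified Boolean formula $\mathsf Q_mx_m\cdots\mathsf Q_1x_1\,\varphi$, with $\varphi$ in conjunctive normal form, is PSPACE-complete [17]. By adding dummy variables, we may assume that the quantifiers alternate, that there are at most $m$ clauses, and that $m$ is large. We identify true with high. For an assignment $x$ of $x_{i+1},\dots,x_m$, let $\Phi_i(x)$ be the value of $\mathsf Q_ix_i\cdots\mathsf Q_1x_1\,\varphi$. Define
$$
\Gamma=2^m,\qquad G_i=\Gamma^{15(m-i)+1},\qquad W_0=\Gamma,\qquad W_i=\Gamma^5G_iG_{i-1}W_{i-1}.
$$
These numbers are powers of two and are at most $2^{O(m^3)}$.

### A. The Circuit

An *up-bank of scale $L$* is the AND of $\log_2L$ sources, and its resting value is low. A *down-bank* is the OR of such sources, and its resting value is high. Different banks use different sources.

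Level $i$ has two latches $z_i^1$ and $z_i^0$, called *rails*, which stand for the literals $x_i$ and $\neg x_i$. The signal $y_0$ is $\varphi$, written as an AND of ORs of rails.

For an existential level $i$, abbreviate $W=W_{i-1}$, $G=G_i$ and $H=G_{i-1}=\Gamma^{15}G$. The level has five banks.

| Bank | Type | Scale | Role |
|---|---|---|---|
| $\mathsf A^0,\mathsf A^1$ | up | $HW$ | set inputs of $z_i^0$ and $z_i^1$ |
| $\mathsf C$ | down | $\Gamma^2W$ | keep input of both rails |
| $\mathsf S$ | up | $W$ | samples $y_{i-1}$ |
| $\mathsf R$ | down | $\Gamma^3GHW$ | keep input of $y_i$ |

The output $y_i$ is a latch with set input $\mathsf S\wedge(z_i^0\vee z_i^1)\wedge y_{i-1}$.

A universal level is the mirror image. It exchanges high with low, AND with OR, up with down, set with keep, and the labels of its two rails. The probe reads $y_m$.

The circuit has polynomial size, and Proposition 2 gives $Z$ and $d$. We then set
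$$
\nu=\frac1{dm^4},\qquad\ell=dm^8,\qquad t_{\max}=(W_m+3)\ell,\qquad N=Zm^4,
$$
and give every source arrival and departure rates $\nu/2$. The resulting configuration has polynomial unary length and is computable in polynomial time. Since $t_{\max}=2^{O(m^3)}$, the total failure probability in (9) is $o(1)$.

### B. Pulses

For a source, call arrival points *on-marks* and points with $h<\nu/2$ *off-marks*. Its marks form a Poisson process of rate $\nu$ with fair labels, independently across sources. Its *nominal state* at time $t$ is the label of its last mark in $(t-\ell,t]$, and is undefined if there is no such mark.

A given source has a gap of length $\ell$ without marks in $[0,t_{\max}]$ with probability at most $(1+\nu t_{\max})e^{-m^4}$. We add these events to the failure event. Outside it, nominal and actual states agree on $[\ell+\tau,t_{\max}]$. All probabilities below concern marks alone and are unconditional.

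Slot $j$ is the interval $[j\ell,(j+1)\ell)$. An up-bank *fires* in slot $j$ if all its sources are nominally on throughout $[j\ell,j\ell+5d]$. It *stirs* in slot $j$ if they are all nominally on at some instant of $[j\ell-d,(j+1)\ell)$. For a down-bank, replace on by off.

Outside the failure event, a bank that does not stir has its resting value throughout the slot. A bank that fires has the opposite value on $[j\ell+d,j\ell+5d]$. This is long enough for (L1) and (L2), even after one further gate.

Consider a bank of scale $L=2^k$, where $k=O(m^3)$. It can stir only at the start of the relevant interval or at a mark, so
$$
\Pr(\text{stirs in a given slot})\le(1+2\ell\nu k)/L\le\Gamma/L.\tag{12}
$$
It fires if each source has a last mark of the right label in $(j\ell-\ell/2,j\ell]$ and no mark in the following $5d$ time units. This has probability at least $(1-ke^{-m^4/2})(1-5d\nu k)/L\ge1/(2L)$. Firings in alternate slots are independent, so for even $n$,
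$$
\Pr(\text{fires within $n$ given consecutive slots})\ge1-e^{-n/(4L)}.\tag{13}
$$
The right side is at least $n/(8L)$ when $n\le L$. Both firing and stirring in slot $j$ depend only on marks in slots $j-2,\dots,j$.

### C. The Induction

We say that the rails above level $i$ *support* $(x,\text{true})$ if $z_k^{x_k}$ is high for all $k>i$. They support $(x,\text{false})$ if $z_k^{1-x_k}$ is low for all $k>i$. The *witnessed* value is true at an existential level and false at a universal level.

**Lemma 4.** *For each $i$, $x$ and $j\ge W_i+2$, there is an event $E_i(x,j)$, determined by the marks of levels $1,\dots,i$ in slots $j-W_i,\dots,j$, with the following properties. Let $v=\Phi_i(x)$.*

1. *On $E_i(x,j)$ and outside the failure event, if the rails above level $i$ support $(x,v)$ throughout those slots, then $y_i$ has value $v$ throughout slot $j$.*
2. *The complement of $E_i(x,j)$ has probability at most $1/\Gamma$. It has probability at most $1/G_i$ if $i=0$ or $v$ is the witnessed value.*

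*Proof.* For $i=0$, take the sure event. If $v$ is true, every clause has a high input. If $v$ is false, some clause has only low inputs. In either case Proposition 2 gives the claim.

For the induction step, the gate rules and (L1), (L2) are symmetric under mirroring, so we may assume that level $i$ is existential.

*Case 1: $v$ is true.* Choose a bit $a$ for which $\Phi_{i-1}(x,a)$ is true. Divide the $4\Gamma HW$ slots before $j$ into $\Gamma H$ blocks, each with four quarters of $W$ slots. A block *succeeds* if:

- $\mathsf A^a$ fires in the second quarter;
- $\mathsf C$ does not stir in the last three quarters;
- $\mathsf S$ fires in the fourth quarter;
- $E_{i-1}((x,a),j')$ holds, where $j'$ is the first slot of that quarter in which $\mathsf S$ fires.

The banks are independent of each other and of the lower levels. By (12), (13) and induction, a block succeeds with probability at least
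$$
\frac1{8H}\cdot\frac12\cdot\frac18\cdot\frac12=\frac1{256H}.
$$
Success depends only on marks within the block, so different blocks are independent. Let $E_i(x,j)$ be the event that some block succeeds and that $\mathsf R$ stirs neither in the blocks nor in slot $j$. Its complement has probability at most
$$
e^{-\Gamma/256}+5\Gamma HW\cdot\frac{\Gamma}{\Gamma^3GHW}\le\frac1G .
$$

In a successful block, (L1) keeps $z_i^a$ high in slots $j'-W,\dots,j'$. By induction, $y_{i-1}$ is high in slot $j'$. The pulse of $\mathsf S$ therefore sets $y_i$, and (L1) keeps $y_i$ high through slot $j$.

*Case 2: $v$ is false.* Now $\Phi_{i-1}(x,a)$ is false for both bits $a$. Since the quantifiers alternate, each event $E_{i-1}((x,a),j')$ fails with probability at most $1/H$. For a slot $j'$, define:

- $\mathcal U_a$, the event that $\mathsf A^a$ stirs in one of the slots $j'-2\Gamma^3W,\dots,j'$;
- $\mathcal V$, the event that $\mathsf C$ fires in none of the first $\Gamma^3W$ of those slots.

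By (12) and (13), $\Pr(\mathcal U_a)\le3\Gamma^4/H$ and $\Pr(\mathcal V)\le e^{-\Gamma/4}$. Outside $\mathcal U_a\cup\mathcal V$, (L2) keeps $z_i^a$ low in slots $j'-W,\dots,j'$.

Call $j'$ *unsafe* if $\mathsf S$ stirs in it and the event
$$
\mathcal V\ \cup\ (\mathcal U_0\cap\mathcal U_1)\ \cup\ \bigcup_{a\in\{0,1\}}\big(\mathcal U_a\setminus E_{i-1}((x,a),j')\big)
$$
occurs. By independence, a slot is unsafe with probability at most
$$
\frac\Gamma W\Big(e^{-\Gamma/4}+\frac{9\Gamma^8}{H^2}+\frac{6\Gamma^4}{H^2}\Big).
$$

Throughout a safe slot, one of the three signals in the set input of $y_i$ is low. If $\mathsf S$ does not stir, it is low itself. Otherwise $\mathcal V$ does not occur, and at most one $\mathcal U_a$ occurs. If neither occurs, then $z_i^0\vee z_i^1$ is low. If $\mathcal U_a$ occurs, then $z_i^{1-a}$ is low, so the rails support $((x,a),\text{false})$ in slots $j'-W,\dots,j'$. In that case $E_{i-1}((x,a),j')$ holds, and $y_{i-1}$ is low by induction.

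Let $E_i(x,j)$ be the event that $\mathsf R$ fires in one of the $\Gamma^4GHW$ slots before $j$, and that all those slots and $j$ are safe. On this event, (L2) makes $y_i$ low throughout slot $j$. Since $H=\Gamma^{15}G$ and $GH=2^{O(m^2)}$, its complement has probability at most
$$
e^{-\Gamma/4}+2\Gamma^5GH\Big(e^{-\Gamma/4}+\frac{15\Gamma^8}{H^2}\Big)=\frac{30+o(1)}{\Gamma^2}\le\frac1\Gamma .
$$

In both cases, every slot used lies in $j-W_i,\dots,j$. ∎

### D. Completing the Reduction

Start the network from $\pi$, independently of the Poisson processes, and apply Lemma 4 with $i=m$ and $j=W_m+2$. There are no rails above level $m$, so the support condition is vacuous. Hence, with stationary probability $1-o(1)$, the output $y_m$ equals the truth value of the formula.

By (11), true and false formulas give values of $P_s^B$, $T_s/N$ and $D_s$ at the probe that converge to distinct positive constants. These constants depend only on the rate table. For small enough $\epsilon_0$, any one of the three approximations therefore decides the formula. ∎
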